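\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\mini}{\mathop{\rm minimize}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short convergence proof for a regularized Newton method with generalized regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
{\bf Abstract.}
Yamakawa and Yamashita established global $\mathcal{O}(k^{-2})$ convergence for a Newton method regularized by a power of the Euclidean norm together with the $L^{1}$ norm. We give a short proof of their theorem. It rests on one observation: for a suitable $\kappa>0$, the quantity $\Vert \nabla f \Vert \exp(-\kappa/\sqrt{f-f^{\ast}})$ shrinks by a fixed factor at every iteration. The theorem is recovered with its explicit constants, and the rate is obtained under a single condition on the $L^{1}$ weight that cannot be relaxed. We also give a short proof of their local superlinear convergence theorem.
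}

\section{Introduction} \label{sec:intro}
This paper concerns the problem
\begin{align} \label{problem}
\mini_{x \in \mathbb{R}^{n}} \quad f(x),
\end{align}
in which $f \colon \mathbb{R}^{n} \to \mathbb{R}$ is a convex function of class $C^{2}$ that attains its minimum $f^{\ast}$ at a point $x^{\ast}$. For a sequence of iterates $\{x_{k}\}$, we write
\begin{align*}
F_{k} \coloneqq f(x_{k}) - f^{\ast}, \qquad g_{k} \coloneqq \Vert \nabla f(x_{k}) \Vert, \qquad H_{k} \coloneqq \nabla^{2} f(x_{k}).
\end{align*}

A regularized Newton method (RNM) obtains its step $d$ by minimizing the quadratic model of $f$ plus a penalty on $d$. When the Hessian is Lipschitz continuous, a cubic penalty gives $F_{k} = \mathcal{O}(k^{-2})$, as shown by Nesterov and Polyak~\cite{NePo06}. Mishchenko~\cite{Mi23} and Doikov and Nesterov~\cite{DoNe23} reached the same rate with a quadratic penalty whose weight is proportional to $\sqrt{g_{k}}$. Yamakawa and Yamashita~\cite{YaYa24} then introduced the generalized RNM (GRNM), with penalty $\frac{\mu_{k}}{p} \Vert d \Vert^{p} + \rho_{k} \Vert d \Vert_{1}$ and $p \in (1,3]$. Their main result~\cite[Theorem~1]{YaYa24} is an explicit $\mathcal{O}(k^{-2})$ bound for this family.

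The obstacle in proving such bounds is that a step may reduce $f$ very little. Such a step reduces the gradient, but other steps may enlarge it again. We know of three ways around this.

The first is due to Mishchenko~\cite{Mi23}. It is the one used in~\cite{YaYa24} and in recent work such as~\cite{WuWaHu26}. The iterations are sorted into two classes according to $g_{k+1}/g_{k}$, and a nonlinear recursion is solved along one class. The two classes are then counted, and a worst-case bound on the growth of $g_{k}$ is weighed against its decay. This last step restricts the admissible parameters in~\cite{YaYa24}.

The other two were developed for quadratic penalties, and both start from an inequality of the form
\begin{align} \label{ineq:known}
F_{k} - F_{k+1} \geq c \, g_{k+1}^{2} / \sqrt{g_{k}}.
\end{align}
Doikov and Nesterov~\cite[Theorem~2]{DoNe23} sum the increments of $F_{k}^{-1/2}$, apply the arithmetic--geometric mean inequality, and estimate the resulting $k$-th root. Bergou, Kissami, Takeda, and Richt\'{a}rik~\cite[Theorem~2.11]{BeKiTaRi26} use a Lyapunov function which, for exact Hessians, is $F_{k}$ plus a multiple of $g_{k}^{3/2}$. They prove that it decreases, bound it in terms of the gradient, and solve the resulting recursion. Neither argument covers the GRNM as it stands, because the $L^{1}$ term destroys~\eqref{ineq:known}; see Example~\ref{ex:known}.

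Our proof uses instead the product $W_{k} = g_{k} \exp(-\kappa/\sqrt{F_{k}})$. The two basic estimates for one step give $W_{k+1} \leq \theta W_{k}$ directly, with a constant $\theta<1$, and the rate can be read off from this. There are no iterations to count or average, and no nonlinear recursion to solve. In this way we obtain
\begin{description}
\item[(i)] a short and self-contained proof of~\cite[Theorem~1]{YaYa24}, constants included;
\item[(ii)] the $\mathcal{O}(k^{-2})$ rate for the sharp range $0 \leq q < 1$ of the parameter that controls $\rho_{k}$, whereas the assumptions of~\cite{YaYa24} force $q < 1/3$;
\item[(iii)] a short proof of the local result~\cite[Theorem~2]{YaYa24}.
\end{description}

Section~\ref{sec:preliminary} contains the contraction argument, and Section~\ref{sec:GRNM} recalls the method. Global and local convergence are treated in Sections~\ref{sec:global} and~\ref{sec:local}, and Section~\ref{sec:conclusion} concludes.

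As for notation, $\langle \cdot, \cdot \rangle$ and $\Vert \cdot \Vert$ are the Euclidean inner product and norm, and $\Vert \cdot \Vert_{1}$ is the $L^{1}$ norm. Matrices carry the operator norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $\mathbb{N} = \{1,2,\ldots\}$.

\section{Preliminaries} \label{sec:preliminary}
The contraction argument involves only sequences of numbers. In the next proposition, $u_{k}$ measures both the progress made by step $k$ and the gradient growth that this step is allowed.

\begin{proposition} \label{prop:main}
Let $D, \sigma, \theta > 0$. Suppose that numbers $F_{k} > 0$, $g_{k} > 0$, and $u_{k} \geq 0$ satisfy, for all $k \geq 0$,
\begin{description}
\item[{\rm (i)}] $F_{k} \leq D g_{k}$;
\item[{\rm (ii)}] $F_{k} - F_{k+1} \geq \sigma u_{k} F_{k}^{3/2}$;
\item[{\rm (iii)}] $g_{k+1} \leq \theta e^{u_{k}/4} g_{k}$.
\end{description}
Then
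\begin{align} \label{ineq:rate}
F_{k} \leq \max \left\{ \frac{1}{(2 \lambda \sigma k)^{2}}, \ (e^{\lambda} \theta)^{k} D g_{0} \right\} \quad \forall \lambda > 0, \ \forall k \in \mathbb{N}.
\end{align}
\end{proposition}

\begin{proof}
Put $z_{k} \coloneqq 1/(2 \sigma \sqrt{F_{k}})$ and $W_{k} \coloneqq g_{k} e^{-z_{k}}$. By the convexity of $t \mapsto t^{-1/2}$ and~(ii),
\begin{align*}
z_{k+1} - z_{k} \geq \frac{F_{k} - F_{k+1}}{4 \sigma F_{k}^{3/2}} \geq \frac{u_{k}}{4}.
\end{align*}
Hence (iii) gives $W_{k+1} \leq \theta W_{k}$. Since $W_{0} \leq g_{0}$, it follows from~(i) that
\begin{align*}
F_{k} \leq D W_{k} e^{z_{k}} \leq D g_{0} \theta^{k} e^{z_{k}}.
\end{align*}
If $F_{k}$ exceeds the first term in~\eqref{ineq:rate}, then $z_{k} < \lambda k$, so $F_{k}$ is at most the second.
\end{proof}

\begin{remark}
Following the increments of $F_{k}^{-1/2}$ is a standard device. The closest precedent for the proposition is~\cite[Theorem~2]{DoNe23}, where ratios of consecutive gradient norms and gaps cancel inside a geometric mean taken over the whole run. The product $W_{k}$ achieves a cancellation of this kind within a single step. It also tolerates steps with $u_{k}=0$ and $g_{k+1} = \theta g_{k}$, which is why it can handle the $L^{1}$ term.
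\end{remark}

\section{The RNM with generalized regularization terms} \label{sec:GRNM}
Fix $p \in (1,3]$. Given weights $\mu_{k} > 0$ and $\rho_{k} \geq 0$, the step of the GRNM is the solution of
\begin{align} \label{subproblem}
\mini_{d \in \mathbb{R}^{n}} \quad \langle \nabla f(x_{k}), d \rangle + \frac{1}{2} \langle H_{k} d, d \rangle + \frac{\mu_{k}}{p} \Vert d \Vert^{p} + \rho_{k} \Vert d \Vert_{1}.
\end{align}
We need only its optimality condition, in which $\Vert d \Vert^{p-2} d$ is read as $0$ when $d = 0$.

\begin{lemma} \label{lemma:opt}
Problem~\eqref{subproblem} has exactly one solution $d_{k}$, and
\begin{align} \label{eq:opt}
\nabla f(x_{k}) + H_{k} d_{k} = - \mu_{k} \Vert d_{k} \Vert^{p-2} d_{k} - \rho_{k} \eta_{k}
\end{align}
for a vector $\eta_{k}$ with $\langle \eta_{k}, d_{k} \rangle \geq 0$ and $\Vert \eta_{k} \Vert \leq \sqrt{n}$.
\end{lemma}

\begin{proof}
Since $H_{k}$ is positive semidefinite and $p > 1$, the objective is continuous, strictly convex, and coercive. Its unique minimizer satisfies~\eqref{eq:opt} with a subgradient $\eta_{k}$ of $\Vert \cdot \Vert_{1}$ at $d_{k}$. The entries of $\eta_{k}$ lie in $[-1,1]$, and $\langle \eta_{k}, d_{k} \rangle = \Vert d_{k} \Vert_{1}$.
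\end{proof}

\begin{algorithm}[h]
\caption{(GRNM of~\cite{YaYa24}, with zero tolerance)} \label{algo:GRNM}
\begin{algorithmic}[1]
\Require $p \in (1,3]$ and $x_{0} \in \mathbb{R}^{n}$.
\For{$k = 0, 1, 2, \ldots$, as long as $\nabla f(x_{k}) \neq 0$,}
\State Select $\mu_{k} > 0$ and $\rho_{k} \geq 0$.
\State Solve~\eqref{subproblem} for $d_{k}$, and put $x_{k+1} \coloneqq x_{k} + d_{k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Global $\mathcal{O}(k^{-2})$ convergence of the GRNM} \label{sec:global}
If Algorithm~\ref{algo:GRNM} stops, it has solved~\eqref{problem}. As in~\cite{YaYa24}, we therefore consider from now on a run that never stops, so that all $g_{k}$ and $F_{k}$ are positive. The assumptions, and their labels, are those of~\cite{YaYa24}.
\begin{description}
\item[(A1)] For some $L > 0$ and all $x, d \in \mathbb{R}^{n}$,
\begin{gather*}
\Vert \nabla f(x+d) - \nabla f(x) - \nabla^{2} f(x) d \Vert \leq L \Vert d \Vert^{2},
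\\
\left| f(x+d) - f(x) - \langle \nabla f(x), d \rangle - \tfrac{1}{2} \langle \nabla^{2} f(x) d, d \rangle \right| \leq \tfrac{L}{3} \Vert d \Vert^{3}.
\end{gather*}
\item[(A2)] With constants $c_{1} \geq L$, $c_{2} \in (0,1)$, and $q \geq 0$, the weights are
\begin{align*}
\mu_{k} = c_{1}^{\frac{p-1}{2}} g_{k}^{\frac{3-p}{2}}, \qquad \rho_{k} = \min \left\{ \frac{q}{\sqrt{n}} g_{k}, \ c_{2} g_{k}^{\frac{p+1}{2}} \right\}.
\end{align*}
\item[(A3)] The level set $\{ x \in \mathbb{R}^{n} ; f(x) \leq f(x_{0}) \}$ lies in $B(0,R)$ for some $R > 0$.
\end{description}

We measure each step by its scaled length $s_{k} \coloneqq \Vert d_{k} \Vert \sqrt{c_{1}/g_{k}}$. By (A2),
\begin{align} \label{eq:scale}
\mu_{k} \Vert d_{k} \Vert^{p-1} = s_{k}^{p-1} g_{k}, \qquad L \Vert d_{k} \Vert^{2} \leq s_{k}^{2} g_{k}.
\end{align}
The following estimates go back to~\cite[Lemmas~2 and~3]{Mi23} and sharpen~\cite[Lemma~2]{YaYa24}. The gain comes from bounding the step through an inner product, as in~\cite[Lemma~1]{DoMiNe24}, so that the $L^{1}$ term has a favorable sign.

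\begin{lemma} \label{lemma:step}
Under {\rm (A1)} and {\rm (A2)}, every $k \geq 0$ satisfies
\begin{align*}
\mbox{{\rm (a)}} ~~ F_{k} - F_{k+1} \geq \frac{2}{3 \sqrt{c_{1}}} s_{k}^{p} g_{k}^{3/2}, \qquad
\mbox{{\rm (b)}} ~~ g_{k+1} \leq 2 s_{k}^{p-1} g_{k} + \sqrt{n} \rho_{k}.
\end{align*}
\end{lemma}

\begin{proof}
Take the inner product of~\eqref{eq:opt} with $d_{k}$. Since $H_{k}$ is positive semidefinite, \eqref{eq:scale} gives
\begin{align} \label{ineq:inner}
- g_{k} \Vert d_{k} \Vert \leq \langle \nabla f(x_{k}) + H_{k} d_{k}, d_{k} \rangle \leq - s_{k}^{p-1} g_{k} \Vert d_{k} \Vert.
\end{align}
Thus $s_{k} \leq 1$, and so $L \Vert d_{k} \Vert^{2} \leq s_{k}^{p-1} g_{k}$ because $p \leq 3$. Now (A1), \eqref{ineq:inner}, and~\eqref{eq:opt} yield
\begin{align*}
F_{k+1} - F_{k} &\leq \langle \nabla f(x_{k}) + H_{k} d_{k}, d_{k} \rangle + \tfrac{L}{3} \Vert d_{k} \Vert^{3} \leq - \tfrac{2}{3} s_{k}^{p-1} g_{k} \Vert d_{k} \Vert,
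\\
g_{k+1} &\leq \Vert \nabla f(x_{k}) + H_{k} d_{k} \Vert + L \Vert d_{k} \Vert^{2} \leq 2 s_{k}^{p-1} g_{k} + \sqrt{n} \rho_{k}.
\end{align*}
As $\Vert d_{k} \Vert = s_{k} \sqrt{g_{k}/c_{1}}$, these are (a) and (b).
\end{proof}

\noindent
After a change of scale, (a) and (b) become conditions (ii) and (iii) of Proposition~\ref{prop:main}.

\begin{theorem} \label{th:global}
Assume {\rm (A1)--(A3)} with $q < 1$. Take any $\theta \in (q,1)$, and put
\begin{align*}
D \coloneqq R + \Vert x^{\ast} \Vert, \qquad \sigma \coloneqq \frac{2}{3 \sqrt{c_{1}} D^{3/2}} \left( \frac{\theta - q}{2} \right)^{\frac{p}{p-1}}.
\end{align*}
Then the iterates of Algorithm~{\rm \ref{algo:GRNM}} satisfy~\eqref{ineq:rate}. In particular, any choice of $\lambda \in (0, \log(1/\theta))$ shows that $f(x_{k}) - f^{\ast} = \mathcal{O}(k^{-2})$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:main} with $u_{k} \coloneqq ( 2/(\theta - q) )^{\frac{p}{p-1}} s_{k}^{p}$. By Lemma~\ref{lemma:step}(a), the iterates stay in the level set of (A3). Convexity then gives $F_{k} \leq \langle \nabla f(x_{k}), x_{k} - x^{\ast} \rangle \leq D g_{k}$, which is~(i). Lemma~\ref{lemma:step}(a) reads $F_{k} - F_{k+1} \geq \sigma u_{k} (D g_{k})^{3/2}$, so (ii) follows. Finally, Lemma~\ref{lemma:step}(b) and $\sqrt{n} \rho_{k} \leq q g_{k}$ give~(iii):
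\begin{align*}
\frac{g_{k+1}}{g_{k}} \leq q + (\theta - q) u_{k}^{\frac{p-1}{p}} \leq \theta \max \{ 1, u_{k}^{2/3} \} \leq \theta e^{u_{k}/4}.
\end{align*}
Here we used $\frac{p-1}{p} \leq \frac{2}{3}$, and $\frac{2}{3} \log u \leq \frac{2u}{3e} \leq \frac{u}{4}$ for $u > 0$.
\end{proof}

\noindent
The theorem of Yamakawa and Yamashita follows by taking $\lambda = 1/2$.

\begin{corollary}[{\cite[Theorem~1]{YaYa24}}] \label{cor:YY}
Write $a \coloneqq (1+q)^{\frac{3-p}{p-1}}$ and $\gamma \coloneqq 1 + 2q + (1+q)^{\frac{2}{p-1}}$. In addition to {\rm (A1)--(A3)}, assume that
\begin{description}
\item[{\rm (A4)}] $a < 3$;
\item[{\rm (A5)}] $\gamma \geq 1$;
\item[{\rm (A6)}] some $\theta \in (q,1)$, $\nu > 0$, and $\ell \in \mathbb{N}$ satisfy $\theta^{k} \leq \nu k^{-2}$ and $(\gamma \theta)^{k/2} \leq \nu k^{-2}$ for all $k \geq \ell$.
\end{description}
Put ${\cal I}(\theta) \coloneqq \{ i \geq 0 ; \theta g_{i} \leq g_{i+1} \}$, $D \coloneqq R + \Vert x^{\ast} \Vert$, and
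\begin{align*}
\tau \coloneqq \frac{3 - a}{3 \sqrt{c_{1}} D^{3/2}} \left( \frac{\theta - q}{1 + a} \right)^{\frac{p}{p-1}}.
\end{align*}
\begin{description}
\item[{\rm (a)}] If ${\cal I}(\theta)$ is finite, with largest element $\widehat{i}$ {\rm (}taken as $-1$ if the set is empty{\rm )}, then
\begin{align*}
f(x_{k}) - f^{\ast} \leq \frac{\theta^{-(\widehat{i}+1)} \nu D g_{\widehat{i}+1}}{k^{2}} \quad \forall k \geq \max \{ \ell, \widehat{i} + 2 \}.
\end{align*}
\item[{\rm (b)}] If ${\cal I}(\theta)$ is infinite, and in fact also if it is finite, then
\begin{align*}
f(x_{k}) - f^{\ast} \leq \max \left\{ \frac{36 \tau^{-2}}{(k+4)^{2}}, \ \frac{\nu D g_{0}}{k^{2}} \right\} \quad \forall k \geq \ell.
\end{align*}
\end{description}
\end{corollary}

\begin{proof}
In case~(a), we have $g_{i+1} < \theta g_{i}$ for all $i > \widehat{i}$. Hence $F_{k} \leq D g_{k} \leq D \theta^{k - \widehat{i} - 1} g_{\widehat{i}+1}$, and it remains to use $\theta^{k} \leq \nu k^{-2}$.

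For~(b), note that $1 \leq a < 3$ implies $0 < \tau \leq \sigma$. Also $\gamma \geq 2 > \sqrt{e}$, and (A6) forces $\gamma \theta < 1$. For $\lambda = 1/2$ and $k \geq \ell \geq 1$, the two terms in~\eqref{ineq:rate} are therefore bounded by means of
\begin{equation*}
\frac{1}{(\sigma k)^{2}} \leq \frac{36 \tau^{-2}}{(k+4)^{2}}, \qquad (\sqrt{e} \, \theta)^{k} \leq (\gamma \theta)^{k} \leq (\gamma \theta)^{k/2} \leq \frac{\nu}{k^{2}}. \qedhere
\end{equation*}
\end{proof}

\noindent
The global proof is now complete. The next two examples show that the condition $q < 1$ is sharp and that inequality~\eqref{ineq:known} is unavailable when $q>0$.

\begin{example} \label{ex:sharp}
Let $q \geq 1$, $n = 1$, $f(x) = x^{2}/2$, and $x_{0} = c_{2}^{-2/(p-1)}$. Then (A2) gives $\rho_{0} = g_{0}$, so $d = 0$ solves~\eqref{subproblem}. The method never leaves the nonoptimal point $x_{0}$, although (A1)--(A3) hold.
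\end{example}

\begin{example} \label{ex:known}
Let $0 < q < 1$, $n = 1$, $f(x) = M x^{2}/2$, and $x_{0} = 1/M$, where $M \geq 1$. We may take $L = c_{1} = R = 1$. Here $g_{0} = 1$ and $\rho_{0} = \min \{ q, c_{2} \} < 1$, so \eqref{eq:opt} gives $d_{0} < 0$ and $g_{1} \geq \rho_{0}$. However, $F_{0} - F_{1} \leq 1/(2M)$, which tends to $0$ as $M \to \infty$. Thus no constant $c > 0$ depending only on $p$ and the constants in (A1)--(A3) can make~\eqref{ineq:known} hold.
\end{example}

\begin{remark}
Since $\gamma \geq 2 + 3q$, assumption (A6) implies $q(2+3q) < 1$, that is, $q < 1/3$. This restriction arises in~\cite{YaYa24} because every index in ${\cal I}(\theta)$ is charged the worst growth factor $\gamma$. In Proposition~\ref{prop:main}, each step pays for its own gradient growth with its own decrease of $f$, so no such factor appears.
\end{remark}

\section{Local superlinear convergence of the GRNM} \label{sec:local}
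Let $X^{\ast}$ be the solution set of~\eqref{problem}. The local result of~\cite{YaYa24} relies on an error bound.
\begin{description}
\item[(A7)] For some $r_{1}, m_{1} > 0$, we have ${\rm dist}(x, X^{\ast}) \leq m_{1} \Vert \nabla f(x) \Vert$ on $B(x^{\ast}, r_{1})$.
\end{description}
After decreasing $r_{1}$, we may assume that $\Vert \nabla f \Vert \leq 1$ on this ball. In view of Lemma~\ref{lemma:step}(b), the only thing to establish is $s_{k} = \mathcal{O}(\sqrt{g_{k}})$. We do so by comparing $d_{k}$ with the step to a nearest solution, as is customary for proximal Newton methods; see, e.g.,~\cite{YuZhSo19}.

\begin{lemma} \label{lemma:local}
Under {\rm (A1)}, {\rm (A2)}, and {\rm (A7)}, there is a constant $m > 0$ such that
\begin{align*}
\Vert d_{k} \Vert \leq m g_{k} \quad \mbox{and} \quad g_{k+1} \leq m g_{k}^{\frac{p+1}{2}} \quad \mbox{whenever } x_{k} \in B(x^{\ast}, r_{1}).
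\end{align*}
\end{lemma}

\begin{proof}
Let $x_{k} + h$ be the point of $X^{\ast}$ nearest to $x_{k}$, so that $\Vert h \Vert \leq m_{1} g_{k}$. By~\eqref{eq:opt},
\begin{align*}
w \coloneqq H_{k} (d_{k} - h) + \mu_{k} \Vert d_{k} \Vert^{p-2} d_{k} = - (\nabla f(x_{k}) + H_{k} h) - \rho_{k} \eta_{k}.
\end{align*}
Since $\nabla f(x_{k} + h) = 0$ and $g_{k} \leq 1$, assumptions (A1) and (A2) give
\begin{align*}
\Vert w \Vert \leq L \Vert h \Vert^{2} + \sqrt{n} \rho_{k} \leq K g_{k}^{\frac{p+1}{2}}, \qquad K \coloneqq L m_{1}^{2} + \sqrt{n} c_{2}.
\end{align*}
If $\Vert d_{k} \Vert \leq 2 \Vert h \Vert$, then $s_{k} \leq 2 m_{1} \sqrt{c_{1} g_{k}}$. Otherwise, as $H_{k}$ is positive semidefinite,
\begin{align*}
\tfrac{1}{2} \mu_{k} \Vert d_{k} \Vert^{p} \leq \langle w, d_{k} - h \rangle \leq \tfrac{3}{2} \Vert w \Vert \Vert d_{k} \Vert,
\end{align*}
and \eqref{eq:scale} gives $s_{k}^{p-1} \leq 3 K g_{k}^{(p-1)/2}$. In both cases, $s_{k} \leq C \sqrt{g_{k}}$ with $C \coloneqq \max \{ 2 m_{1} \sqrt{c_{1}}, (3K)^{1/(p-1)} \}$. By the definition of $s_{k}$ and Lemma~\ref{lemma:step}(b), we may take $m \coloneqq \max \{ C/\sqrt{c_{1}}, \, 2 C^{p-1} + \sqrt{n} c_{2} \}$.
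\end{proof}

\noindent
What remains is the usual argument that the iterates stay in the ball; compare~\cite{LiFuQiYa04}. Because we follow $g_{k}$, the lower bound on $\Vert d_{k} \Vert$ used in~\cite{YaYa24} is not needed.

\begin{theorem}[{\cite[Theorem~2]{YaYa24}}] \label{th:local}
Assume {\rm (A1)}, {\rm (A2)}, and {\rm (A7)}. For every $x_{0}$ near enough to $x^{\ast}$, the iterates of Algorithm~{\rm \ref{algo:GRNM}} converge to a point $\bar{x} \in X^{\ast}$, and
\begin{align*}
\Vert x_{k+1} - \bar{x} \Vert = \mathcal{O} \bigl( \Vert x_{k} - \bar{x} \Vert^{\frac{p+1}{2}} \bigr).
\end{align*}
The convergence is thus superlinear, and it is quadratic for $p = 3$.
\end{theorem}

\begin{proof}
For $x_{0}$ near $x^{\ast}$, we have $m g_{0}^{(p-1)/2} \leq 1/2$ and $\Vert x_{0} - x^{\ast} \Vert + 2 m g_{0} \leq r_{1}$. Suppose that $x_{0}, \ldots, x_{k} \in B(x^{\ast}, r_{1})$. Lemma~\ref{lemma:local} gives $g_{i+1} \leq g_{i}/2$ for $i \leq k$. Hence $\sum_{i \leq k} \Vert d_{i} \Vert \leq 2 m g_{0}$, and $x_{k+1} \in B(x^{\ast}, r_{1})$.

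By induction, all iterates lie in the ball, $g_{k} \to 0$, and $\sum_{i \geq k} \Vert d_{i} \Vert \leq 2 m g_{k}$. So $\{x_{k}\}$ has a limit $\bar{x} \in X^{\ast}$, and $\Vert x_{k} - \bar{x} \Vert \leq 2 m g_{k}$. Let $M$ be the maximum of $\Vert \nabla^{2} f \Vert$ on the ball. Then $g_{k} \leq M \Vert x_{k} - \bar{x} \Vert$, and
\begin{equation*}
\Vert x_{k+1} - \bar{x} \Vert \leq 2 m g_{k+1} \leq 2 m^{2} \bigl( M \Vert x_{k} - \bar{x} \Vert \bigr)^{\frac{p+1}{2}}. \qedhere
\end{equation*}
\end{proof}

\section{Concluding remarks} \label{sec:conclusion}
The global convergence theorem of Yamakawa and Yamashita follows from two estimates for a single step and the contraction of $g_{k} \exp(-1/(2\sigma\sqrt{F_{k}}))$. This argument improves their constants and applies to every $q \in [0,1)$. The same gradient estimate also leads to their local theorem.

Proposition~\ref{prop:main} makes no reference to the subproblem. It may therefore also shorten other analyses that count two classes of iterations, such as the multiobjective one in~\cite{WuWaHu26}.

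\end{document}
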